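# The exact law of the Foley–Sammon transform on spherical Gaussian classes, with a comparison to its trace ratio generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Foley–Sammon transform (FST) chooses orthogonal discriminant vectors one at a time. Its generalization (GFST) chooses them together, so as to maximize a ratio of traces. We ask what the two transforms do on randomly generated classes. For equally large spherical Gaussian classes with spherical Gaussian centres, we find the joint law of the scatters and Fisher ratios of all FST vectors, for every sample size. The scatters are independent chi-square variables, and the ratios are read from an independent Markov chain.

We then compare the transforms in this model as the dimension $n$ grows, with the number of classes $m$ fixed. Suppose that the ratio of dimension to sample size has a finite positive limit other than 1. For each fixed $j\ge2$, FST with $j(m-1)$ vectors retains more between-class scatter than GFST with $j^2(m-1)$ vectors. With $n+m$ samples, FST needs of order $n^{1/2}$ vectors and GFST needs of order $n^{2/3}$. Between these orders, at fixed class separation, FST attains the best possible classification rate and GFST is no better than guessing.

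*Keywords:* Feature extraction; Foley–Sammon transform; Generalized Fisher criterion; Trace ratio; Wishart matrix; Classification rate

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ \ell,\ n,\ r$ | numbers of classes, samples per class, features and discriminant vectors |
| $p=m-1,\ q=m(\ell-1),\ N=p+q$ | between-class, within-class and total degrees of freedom |
| $d,\ \nu,\ h$ | $\min(n,N)$, $\max(n,N)$ and $\nu-d$ |
| $S_b,\ S_w,\ S_t$ | between-class, within-class and total scatter matrices |
| $J(\Phi)$ | generalized Fisher criterion $\operatorname{tr}(\Phi^TS_b\Phi)/\operatorname{tr}(\Phi^TS_w\Phi)$ |

## 1. Introduction

Foley and Sammon (1975) extended Fisher's discriminant to a sequence of orthonormal vectors, each maximizing the Fisher ratio in the complement of its predecessors. Multiclass versions were given by Okada and Tomita (1985) and more recently by Liu et al. (2023). Guo et al. (2003) pointed out that these vectors need not maximize $J$, and defined GFST as the global maximizer. Its computation, now called the trace ratio problem, is well understood (Ngo et al., 2012). Its statistical behaviour is much less so (Ferrandi et al., 2022).

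The first experiment of Guo et al. generates classes at random and tabulates $J$ for each transform. This suggests two questions. What is the distribution of such numbers? And does the larger value of $J$ give a better classifier?

The closest results known to us concern Fisher's discriminant and its ridge version. For two classes, the squared cosine between the first vector and the mean difference has a beta law (Reed et al., 1974). High-dimensional classification rates are studied by Raudys and Young (2004), Bian and Tao (2014) and Dobriban and Wager (2018). Exact laws are also known for conjugate gradients on a Wishart matrix (Paquette and Trogdon, 2020). They come from bidiagonalization, which exposes the matrix a little at a time. In FST the first vector already depends on the whole sample, so no part of the data is left unexposed. We know of no earlier distribution theory for the later vectors.

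This paper shows that a Foley–Sammon step nevertheless preserves the Wishart law: it removes one dimension and *adds* one degree of freedom. This gives the exact law of $J$ for FST on spherical Gaussian classes, whether or not $S_t$ is singular. Together with an asymptotic analysis of GFST, it answers the second question negatively in that model.

Section 2 describes the model. Section 3 derives the exact laws. Section 4 compares the transforms and, for two classes, extends the separation between them to nonspherical covariances. Section 5 is a summary.

## 2. The two transforms on Gaussian classes

Let the class centres $\mu_1,\dots,\mu_m$ be independent $\mathcal N(0,\tau^2I_n)$ vectors, with $n>p\ge 1$. Class $i$ supplies $\ell\ge2$ independent samples from $\mathcal N(\mu_i,I_n)$. Write $m_i$ for their mean and $m_0$ for the grand mean, and put $\theta=1+\ell\tau^2$.

Fix $b_1,\dots,b_m\in\mathbb R^p$ with $b_i^Tb_k=\delta_{ik}-1/m$. The usual analysis of variance gives independent standard Gaussian matrices $D$ ($n\times p$) and $G$ ($n\times q$), independent of $m_0$, such that

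$$m_i-m_0=\sqrt{\theta/\ell}\,Db_i,\qquad m\ell S_b=\theta A,\qquad m\ell S_w=W,$$

where $A=DD^T$ and $W=GG^T$. Put $S=A+W$. As in Guo et al. (2003), discriminant vectors are taken from $\mathcal E=\operatorname{range}S_t=\operatorname{range}S$, which has dimension $d$. Maximizing $J$ is equivalent to maximizing $\operatorname{tr}(\Phi^TA\Phi)/\operatorname{tr}(\Phi^TS\Phi)$.

**Definition 1.** The $k$th FST vector $\varphi_k$ maximizes $\varphi^TA\varphi/\varphi^TS\varphi$ over the unit vectors of $\mathcal E$ orthogonal to $\varphi_1,\dots,\varphi_{k-1}$. In case of a tie, its direction is drawn from the maximizing subspace, uniformly with respect to the inner product $S$. A GFST is a maximizer of $J$ over orthonormal $r$-tuples in $\mathcal E$.

Let $P_F$ and $P_G$ be the orthogonal projectors on the spans of the $r$ vectors of FST and GFST. We measure the between-class scatter retained by a projector $P$ with the $p\times p$ matrix

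$$\Gamma=D^TPD/n,$$

written $\Gamma_F$ or $\Gamma_G$ for the two transforms. For $P=I$ and fixed $p$, it tends to $I_p$ as $n\to\infty$.

## 3. The law of the Foley–Sammon transform

### 3.1. Basic theorems

A random $d\times d$ matrix $Z$ is *of type* $(d,h)$ if its density is proportional to

$$|\det Z|^h\exp(-\operatorname{tr}Z^TZ/2).$$

This is the real induced Ginibre law (Fischmann et al., 2012). It is invariant under transposition and under multiplication by orthogonal matrices. Both $Z^TZ$ and $ZZ^T$ are standard Wishart with $d+h$ degrees of freedom.

We use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1). Let $Y$ be a $k\times l$ matrix of rank $l$ with column space $L$. Let $R(L)$ be any measurably chosen orthonormal basis of $L$, and write $Y=R(L)Z$. Then

$$dY=\text{const}\cdot|\det Z|^{k-l}\,dZ\,dL,\tag{1}$$

where $dL$ is the invariant measure on subspaces.

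**Theorem 1.** *Let $d\ge2$, let $x_1\ge\dots\ge x_d$ be fixed, and let $Z$ be of type $(d,h)$. Put*

$$A=Z^T\operatorname{diag}(x)Z,\qquad S=Z^TZ,\tag{2}$$

*and let $\varphi$ be a unit vector along $Z^{-1}e_1$. There are independent random elements*

$$t\sim\chi^2_{h+1},\qquad w\sim\operatorname{Dirichlet}\left(\tfrac h2+1,\tfrac12,\dots,\tfrac12\right),\qquad Z'\ \text{of type }(d-1,h+2)$$

*with the following properties.*

1. *$\varphi^TS\varphi=t$ and $\varphi^TA\varphi=x_1t$.*
2. *In an orthonormal basis of $\varphi^\perp$, the compressions of $A$ and $S$ are $Z'^T\operatorname{diag}(x')Z'$ and $Z'^TZ'$, where $x'$ lists in decreasing order the zeros of*

$$\sum_{i=1}^dw_i\prod_{j\ne i}(z-x_j).\tag{3}$$

**Proof.** The last $d-1$ rows of $Z$ span $\varphi^\perp$. Choose the sign of $\varphi$ and an orthonormal basis $Q$ of $\varphi^\perp$ as functions of this hyperplane. Then

$$Z\,(\varphi,Q)=\begin{pmatrix}a&b^T\\0&C\end{pmatrix},\qquad Y:=ZQ=\begin{pmatrix}b^T\\C\end{pmatrix}.$$

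Applying (1) to the last $d-1$ rows contributes a factor $|\det C|$. Given those rows, the change from the first row to $(a,b)$ is orthogonal. Since $|\det Z|=|a||\det C|$, the density of $(a,Y)$ is proportional to

$$|a|^he^{-a^2/2}\cdot|\det C|^{h+1}e^{-\operatorname{tr}Y^TY/2}.$$

Thus $t=a^2$ is $\chi^2_{h+1}$ and is independent of $Y$. Property 1 follows from $Z\varphi=ae_1$.

Let $v$ be a unit normal to the column space of $Y$. Choose an orthonormal basis $R$ of $v^\perp$, depending only on $v^\perp$ and $x$, for which $R^T\operatorname{diag}(x)R=\operatorname{diag}(x')$ with $x'$ decreasing. Write $Y=RZ'$. The compressions $Y^T\operatorname{diag}(x)Y$ and $Y^TY$ then have the stated form. The characteristic polynomial of $R^T\operatorname{diag}(x)R$ is $v^T\operatorname{adj}(zI-\operatorname{diag}(x))v$, which is (3) with $w_i=v_i^2$.

The matrix $(v,R)$ is orthogonal, so the last $d-1$ rows of $R$ have determinant $\pm v_1$. Hence $|\det C|=|v_1||\det Z'|$. A second use of (1) shows that the density of $(\pm v,Z')$ is proportional to

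$$|v_1|^{h+1}\cdot|\det Z'|^{h+2}e^{-\operatorname{tr}Z'^TZ'/2}.$$

So $w$ and $Z'$ are independent, and $Z'$ has the stated type. The squared coordinates of a uniform unit vector are Dirichlet$(\frac12,\dots,\frac12)$. The factor $|v_1|^{h+1}$ raises the first parameter to $h/2+1$. □

We return to the model of Section 2. Let $x^{(k)}\in\mathbb R^{d-k+1}$ list, in decreasing order, the generalized eigenvalues of $(A,S)$ compressed to the complement of $\varphi_1,\dots,\varphi_{k-1}$ in $\mathcal E$. The vector $x^{(1)}$ consists of the classical roots of multivariate analysis of variance (Muirhead, 1982). Put

$$f_k=x^{(k)}_1,\qquad t_k=\varphi_k^TS\varphi_k.$$

**Theorem 2.** *In the model of Section 2:*

1. *The variables $t_1,\dots,t_d$ are independent, with $t_k\sim\chi^2_{h+2k-1}$, and they are independent of $(x^{(1)},\dots,x^{(d)})$.*
2. *The sequence $x^{(k)}$ is a Markov chain. The vector $x^{(k+1)}$ consists of the zeros of (3), formed from $x^{(k)}$ and fresh weights with law $\operatorname{Dirichlet}(\frac h2+k,\frac12,\dots,\frac12)$.*
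3. *For every $r\le d$,*

$$J(\varphi_1,\dots,\varphi_r)=\theta\,\frac{\sum_{k\le r}f_kt_k}{\sum_{k\le r}(1-f_k)t_k}.\tag{4}$$

4. *After $k<d$ steps, the compressed pair has the form (2), with vector $x^{(k+1)}$ and an independent matrix $Z_k$ of type $(d-k,h+2k)$.*

**Proof.** Put $X=(D,G)^T$ and $K=\operatorname{diag}(I_p,0_q)$, so that $A=X^TKX$ and $S=X^TX$. We first prove part 4 for $k=0$.

*Case 1: $S_t$ is nonsingular ($n\le N$).* By (1), $X=R(L)Z_0$, where $Z_0$ is of type $(n,h)$ and is independent of $L$. Choose $R(L)$ to diagonalize $R(L)^TKR(L)$. This gives (2), with $x^{(1)}$ a function of $L$.

*Case 2: $S_t$ is singular ($n>N$).* By (1), $X^T=R(\mathcal E)Z_0^T$, where $Z_0$ is of type $(N,h)$. In the basis $R(\mathcal E)$ we obtain (2) with $\operatorname{diag}(x^{(1)})=K$.

For a pair of the form (2), the Fisher ratio is maximal exactly when $Z\varphi$ lies in the top eigenspace of $\operatorname{diag}(x)$. Under our rule for ties, the direction of $Z\varphi$ is uniform in that eigenspace and independent of $Z$. Rotating it to $e_1$ inside the eigenspace changes neither $\operatorname{diag}(x)$ nor the law of $Z$.

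Theorem 1 therefore applies at each step, conditionally on $x^{(1)}$ and on the earlier variables $t$ and $w$. The conditional law of the new triple $(t,w,Z')$ is a fixed product law. Induction gives all four assertions. At the last step $Z_{d-1}$ is a scalar, and its square is $\chi^2_{h+2d-1}$. □

*Note:* Zeros of (3) with Dirichlet weights follow the known Dixon–Anderson law (see Forrester and Rains, 2005). The new point is that FST produces this law, independently of its scatters.

For the sizes in the first experiment of Guo et al. ($m=\ell=3$, $n=6$, $r=2$), we get $t_1\sim\chi_3^2$ and $t_2\sim\chi^2_5$. Also $f_1=x_1$, and $f_2$ is the larger zero of

$$\frac{w_1}{z-x_1}+\frac{w_2}{z-x_2}+\frac{w_0}{z},\qquad (w_1,w_2,w_0)\sim\operatorname{Dirichlet}(2,\tfrac12,2).$$

### 3.2. The scatter left out

Let $T_r=D^T(I-P_F)D$ be the between-class scatter missed by $r$ FST vectors, with $T_0=D^TD$.

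**Theorem 3.** *For $r\le d-p$, the determinant $\det T_r$ has the law of $(\det T_0)B_1\cdots B_r$, where all the factors are independent and*

$$B_k\sim\operatorname{Beta}\left(\frac{d-p-k+1}2,\ \frac{h+2k-1}2\right).$$

*For $r\le d$,*

$$E\operatorname{tr}T_r\le np\prod_{k=1}^r\left(1-\frac{h+2k-1}{p(\nu+k-1)}\right).\tag{5}$$

**Proof.** The columns of $D$ lie in $\mathcal E$. So the nonzero eigenvalues of $T_k$ are those of $Z_k^T\operatorname{diag}(x^{(k+1)})Z_k$. At most $p$ entries of $x^{(k+1)}$ are nonzero. For $k\le d-p$, it follows that $T_k$ has the same eigenvalues as

$$X_k^{1/2}\Omega_kX_k^{1/2},\qquad X_k=\operatorname{diag}\big(x^{(k+1)}_1,\dots,x^{(k+1)}_p\big).\tag{6}$$

Here $\Omega_k$ is the leading $p\times p$ block of $Z_kZ_k^T$. It is Wishart with $\nu+k$ degrees of freedom and is independent of $X_k$.

At step $k\le d-p$, let $w_0=\sum_{i>p}w_i$. Its law is beta, with first parameter $(d-p-k+1)/2$ and parameter sum $(\nu+k)/2$. After removing a power of $z$, polynomial (3) becomes the monic polynomial

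$$w_0\prod_{j\le p}(z-x_j)+z\sum_{i\le p}w_i\prod_{j\le p,\ j\ne i}(z-x_j).\tag{7}$$

Its constant term gives $\det X_k=w_0\det X_{k-1}$.

Write $(a)_s$ for the ratio of the gamma function at $a+s$ to its value at $a$. For $\operatorname{Re}s\ge0$, Bartlett's decomposition gives

$$E(\det\Omega_k)^s=2^{ps}\prod_{i=1}^p\left(\tfrac{\nu+k-i+1}2\right)_s.$$

Consequently

$$\frac{E(\det T_k)^s}{E(\det T_{k-1})^s}
=\frac{\left(\frac{d-p-k+1}2\right)_s}{\left(\frac{\nu+k}2\right)_s}\cdot
\frac{\left(\frac{\nu+k}2\right)_s}{\left(\frac{\nu+k-p}2\right)_s}=EB_k^s.$$

Taking $s$ imaginary identifies the law of $\log\det T_r$.

For (5), observe that $\operatorname{tr}T_{k-1}-\operatorname{tr}T_k=f_kt_k$ has mean $(h+2k-1)Ef_k$. By part 4 of Theorem 2,

$$E\operatorname{tr}T_{k-1}=(\nu+k-1)\,E\sum_ix_i^{(k)}\le p(\nu+k-1)Ef_k.$$

Combine these two relations and start from $E\operatorname{tr}T_0=np$. □

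**Corollary 1.** *For two classes and $r<d$, the fraction*

$$\|(I-P_F)(m_1-m_2)\|^2/\|m_1-m_2\|^2$$

*has the law of a product of independent $\operatorname{Beta}(\frac{d-k}2,\frac{h+2k-1}2)$ variables, $k=1,\dots,r$. This also holds for arbitrary fixed centres.*

**Proof.** The fraction is $T_r/T_0$. It is unchanged when $D$ is rescaled, and when $D$ and $W$ are rotated together. Since $W$ is rotation invariant and independent of $D$, the conditional law of the fraction given $D$ does not depend on $D$. This proves the last statement. It also shows that the fraction is independent of $T_0$, so $ET_0^s$ can be cancelled in Theorem 3. □

*Note:* For $r=1$ and $n\le q$, this is the law of Reed et al. (1974).

## 4. Classification results

From now on $m$ and $\theta>1$ are fixed, $n\to\infty$, and $n/q\to\gamma\in(0,\infty)$. The distances between the centres then have a finite positive limit. All limits of random quantities are in probability.

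### 4.1. Two preliminary theorems

The minimum distance classifier, used by Guo et al., assigns a new sample $u$ to the class that minimizes $\|P(u-m_i)\|$. Its *rate* is the probability of a correct decision when the classes are equally likely. With $\Psi$ the standard normal distribution function, put

$$\kappa^2=\frac{m\gamma(\theta-1)^2}{\theta},\qquad 
\mathcal R(\eta)=\int\Psi(y+\kappa\sqrt\eta)^{m-1}\,d\Psi(y).$$

The function $\mathcal R$ is strictly increasing, and $\mathcal R(0)=1/m$.

**Theorem 4.** *Let $P$ be $P_F$ or $P_G$, and suppose that $\Gamma\to\eta I_p$. Then the rate tends to $\mathcal R(\eta)$. If $\eta=0$, every classifier based on $Pu$ and the training set has limiting rate $1/m$. No classifier based on $u$ and the training set has limiting rate above $\mathcal R(1)$.*

**Proof.** Put $\alpha=1-1/\theta$ and $c=\sqrt{n\theta/\ell}$, so that $\alpha c\to\kappa$. Given the training set, a new sample of class $i$ has law $\mathcal N(\alpha m_i,(1+\alpha/\ell)I)$.

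If $\eta=0$, then $\|P(m_i-m_k)\|\to0$ for all $i,k$. The conditional laws of $Pu$ merge in total variation, which proves the assertions for this case.

Let $\eta>0$. The vector $m_0$ is $\mathcal N(0,\theta I/(m\ell))$ and is independent of $(D,P)$. So, given $(D,P)$, the vector $u-m_0$ is normal with mean $\alpha(m_i-m_0)$ and covariance $\varsigma^2I$, where $\varsigma\to1$. In law, the classifier maximizes over $k$ the score

$$\alpha c\,b_i^T\Gamma b_k-\tfrac c2\,b_k^T\Gamma b_k+\varsigma\,b_k^T\Gamma^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_p).$$

Up to a term common to all $k$, these scores converge jointly in law to $\kappa\eta\,\delta_{ik}+\sqrt\eta\,\zeta_k$, with independent standard normal $\zeta_k$. This gives $\mathcal R(\eta)$.

Finally, the Bayes rule chooses the nearest of the points $\alpha m_k$. Their mutual distances all tend to $\sqrt2\kappa$, so its rate tends to $\mathcal R(1)$. □

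To treat GFST, put $\hat D=D/\sqrt n$, $\hat W=W/q$ and $\omega_-=(1-\sqrt\gamma)^2$. We use the following standard facts (Bai and Silverstein, 2010).

- The spectral distribution of $\hat W$ tends to the Marchenko–Pastur law $F$, and $\|\hat W\|=O_P(1)$.
- Apart from an atom at 0 when $\gamma>1$, the law $F$ has a density whose support begins at $\omega_-$. Any fixed number of the smallest nonzero eigenvalues of $\hat W$ tend to $\omega_-$.
- For $-z$ outside the support of $F$, the function $g(z)=\int(\omega+z)^{-1}dF(\omega)$ satisfies

$$\gamma zg^2+(z+1-\gamma)g=1.\tag{8}$$

Since $D$ is independent of $W$, a variance computation gives

$$\hat D^T\phi(\hat W)\hat D\to\Big(\int\phi\,dF\Big)I_p\tag{9}$$

for every bounded function $\phi$ that is continuous $F$-almost everywhere. When $\gamma>1$, equation (8) forces $g<0$ on $(-\omega_-,0)$.

Let $\lambda$ be the value of $\operatorname{tr}(P\hat D\hat D^T)/\operatorname{tr}(P\hat W)$ at $P=P_G$. It is finite if $r>p$ or $W$ is nonsingular. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues on $\mathcal E$ of

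$$M=\hat D\hat D^T/\lambda-\hat W.$$

The GFST subspace is spanned by eigenvectors for $\sigma_1,\dots,\sigma_r$, and $\sigma_1+\dots+\sigma_r=0$ (Guo et al., 2003, Theorems 2 and 4; Ngo et al., 2012).

Let $\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $\hat W$ on $\mathcal E$. Weyl's inequalities give

$$\sigma_i\ge-\omega_i\quad(i\ge1),\qquad\sigma_i\le-\omega_{i-p}\quad(i>p).\tag{10}$$

Let $n_+$ count positive eigenvalues. If $\hat W+yI$ is invertible on $\mathcal E$, the two Schur complements of $\begin{pmatrix}-\hat W-yI&\hat D\\\hat D^T&-\lambda I\end{pmatrix}$ give

$$\#\{i:\sigma_i>y\}=\#\{i:\omega_i<-y\}+n_+\big(\hat D^T(\hat W+yI)^{-1}\hat D-\lambda I\big).\tag{11}$$

The next proof adapts the resolvent method for finite-rank perturbations (Benaych-Georges and Nadakuditi, 2011) to the data-dependent strength $1/\lambda$. Define

$$\Lambda(s)=\exp(-4\operatorname{arsinh}\sqrt s).$$

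**Theorem 5.** *Let $r=r(n)>p$. Suppose that $\max_{p<i\le r}|\sigma_i+\omega_-|\to0$ and that $(\sigma_1+\dots+\sigma_p)/p\to z\in(0,\infty)$. Then $\lambda\to g(z)$ and*

$$\Gamma_G\to\left[1-\Lambda\left(\frac{z+\omega_-}{4\sqrt\gamma}\right)\right]I_p.$$

**Proof.** For $y>0$, the first count on the right of (11) is zero. By (9), the last matrix in (11) is $(g(y)-\lambda)I+o_P(1)$.

If $0<y<z$, then $\sigma_1>y$ with probability tending to one, so $\lambda\le g(y)+o_P(1)$. If $y>z$, then likewise $\sigma_p<y$, so $\lambda\ge g(y)-o_P(1)$. Hence $\lambda\to g(z)$. Since $g$ is strictly decreasing, (11) now gives $\sigma_i\to z$ for each $i\le p$.

Let $U$ hold the first $p$ orthonormal eigenvectors, and put $C=\hat D^TU/\lambda$. The eigenvalue equations give

$$U=(\hat W+zI)^{-1}\hat DC+o_P(1).$$

From $U^TU=I$ and (9) we get $-g'(z)C^TC\to I$. As $C$ is square,

$$\hat D^TUU^T\hat D=\lambda^2CC^T\to-\frac{g(z)^2}{g'(z)}I_p.\tag{12}$$

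We next show that the other $r-p$ eigenvectors contribute nothing in the limit. Let $\psi$ be a unit vector in their span, and put $c=\hat D^T\psi$. Uniformly in $\psi$,

$$(\hat W-\omega_-I)\psi=\hat Dc/\lambda+o_P(1).$$

For small $\delta>0$, let $\Pi_\delta$ be the spectral projector of $\hat W$ for the interval $I_\delta=[\omega_--\delta,\omega_-+\delta]$. Solve the last equation for $(I-\Pi_\delta)\psi$ and multiply by $\hat D^T$. Using (9) and $\|\hat D^T\Pi_\delta\psi\|\le\|\Pi_\delta\hat D\|$, we obtain

$$\left|1-\frac{g_\delta}{g(z)}\right|\|c\|\le F(I_\delta)^{1/2}+o_P(1),\qquad 
g_\delta=\int_{\omega\notin I_\delta}\frac{dF(\omega)}{\omega-\omega_-}.$$

As $\delta\to0$, we have $F(I_\delta)\to0$ and $g_\delta\to\lim_{y\downarrow-\omega_-}g(y)$. This limit exceeds $g(z)$ when $\gamma\le1$, and is at most 0 when $\gamma>1$. Thus $\sup_\psi\|c\|\to0$, and (12) is the limit of $\Gamma_G$.

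It remains to evaluate (12). Equation (8) reads $z=1/g-1/(1+\gamma g)$. Put $y=\sqrt\gamma\,g/(1+\gamma g)$. Differentiation gives $-g^2/g'=1-y^2$, so $0<y<1$. Substitution gives $z+\omega_-=\sqrt\gamma\,(y+1/y-2)$. Therefore $y^2=\Lambda((z+\omega_-)/(4\sqrt\gamma))$. □

*Note:* Under these hypotheses GFST is asymptotically ridge discriminant analysis with ridge $z$. Its other $r-p$ vectors serve only to set the size of the ridge.

### 4.2. Sample size proportional to the dimension

**Theorem 6.** *Let $\gamma\ne1$, and put $\gamma_*=\min(\gamma,1/\gamma)=e^{-4\beta}$. Let $r=jp$, where $j\ge2$ is a fixed integer. Then*

$$\Gamma_F\to(1-\gamma_*^{\,j})I_p,\qquad\Gamma_G\to\big(1-\Lambda(j\sinh^2\beta)\big)I_p.$$

*In particular, FST with $jp$ vectors has a strictly higher limiting rate than GFST with $j'p$ vectors, for every integer $j'$ with $2\le j'\le j^2$.*

**Proof.** *FST.* For fixed $k$ we have $\Omega_k/\nu\to I$. By (6), the eigenvalues of $T_k/n$ are $(\nu/n)x_i^{(k+1)}+o_P(1)$, $i\le p$. For $k=0$ they all tend to 1.

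Since $d/\nu\to\gamma_*$, the weights at each fixed step satisfy $w_0\to\gamma_*$, $w_1\to1-\gamma_*$ and $w_2,\dots,w_p\to0$. The coefficients of (7) therefore differ by $o_P(1)$ from those of

$$(z-\gamma_*x_1)\prod_{i=2}^p(z-x_i).$$

In the limit, each step multiplies the largest root by $\gamma_*$ and leaves the others unchanged. After $jp$ steps, $T_r/n\to\gamma_*^{\,j}I$. Now use $\Gamma_F=(T_0-T_r)/n$.

*GFST.* We claim that $\sigma_i\to-\omega_-$ for $p<i\le r$. For $\gamma<1$ this follows from (10).

For $\gamma>1$, the matrix $\hat W$ has exactly $p$ zero eigenvalues on $\mathcal E$, and (10) still gives the lower bound. Take $y\in(-\omega_-,0)$. Since $g(y)<0$, the right side of (11) equals $p$ with probability tending to one. On that event $\sigma_{p+1}\le y$, which proves the claim.

Because $\sum_{i\le r}\sigma_i=0$, Theorem 5 applies with $z=(j-1)\omega_-$. The stated limit follows from $\omega_-/(4\sqrt\gamma)=\sinh^2\beta$.

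*Comparison.* We have $\sqrt{j'}\sinh\beta\le j\sinh\beta<\sinh j\beta$. Hence $\Lambda(j'\sinh^2\beta)>\gamma_*^{\,j}$, and Theorem 4 applies. □

The limits of $J$ follow as well. By (4), FST has $J/\theta\to\gamma\eta/(j|1-\gamma|-\gamma\eta)$, where $\eta=1-\gamma_*^{\,j}$. By Theorem 5, GFST has $J/\theta\to\gamma\,g((j-1)\omega_-)$. Table 1 evaluates these formulas.

**Table 1.** Limits for $\gamma=1/2$ and $r=j(m-1)$.

| $j$ | $J/\theta$, FST | $J/\theta$, GFST | Retained scatter, FST | Retained scatter, GFST |
|---|---|---|---|---|
| 2 | 0.600 | 0.767 | 0.750 | 0.623 |
| 4 | 0.306 | 0.555 | 0.938 | 0.745 |
| 8 | 0.142 | 0.377 | 0.996 | 0.850 |

### 4.3. The critical sample size

The first experiment of Guo et al. has $q=n$, the smallest sample size at which $S_w$ is invertible. At this size the two transforms work on different scales.

**Theorem 7.** *Let $q=n$, let $1\le r=r(n)\le n$, and let $\rho\in[0,\infty]$.*

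1. *If $r/n^{1/2}\to\rho$, then $\Gamma_F\to(1-e^{-\rho^2/p})I_p$.*
2. *If $r/n^{2/3}\to\rho$, then $\Gamma_G\to\big(1-\Lambda(\pi^2\rho^3/(48p))\big)I_p$.*

**Proof.** (1) Here $d=n$, $h=p$ and $\nu=n+p$. By (5),

$$\limsup E\operatorname{tr}T_r/(np)\le e^{-\rho^2/p}.\tag{13}$$

This settles $\rho=\infty$. Let $\rho$ be finite. We have

$$EB_k=1-\frac{p+2k-1}{n+k},\qquad EB_k^2=\left(1-\frac{p+2k-1}{n+k+2}\right)EB_k.$$

So the first two moments of $B_1\cdots B_r$ tend to $e^{-\rho^2}$ and $e^{-2\rho^2}$. By Theorem 3, the geometric mean of the eigenvalues of $T_r/n$ tends to $e^{-\rho^2/p}$.

Their arithmetic mean is at least their geometric mean. By (13) and Fatou's lemma, the difference between the two means tends to 0 in expectation. Hence every eigenvalue tends to $e^{-\rho^2/p}$.

(2) We first show that, for $r=O(n^{2/3})$,

$$\omega_r\to0,\qquad\sum_{i\le r}\omega_i=\frac{\pi^2r^3}{12n^2}+o_P(1).\tag{14}$$

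We use the bidiagonal model of Silverstein (1985) and a comparison of the kind made by Dette and Imhof (2007). The singular values $\sqrt{n\omega_i}$ of $G$ have the law of the positive eigenvalues of a symmetric tridiagonal matrix of order $2n$. This matrix has zero diagonal and off-diagonal entries $\chi_{\lceil k/2\rceil}$, $1\le k<2n$. By Gaussian concentration, replacing these entries by $\sqrt{k/2}$ moves every eigenvalue by $O_P(\sqrt{\log n})$, uniformly.

The new eigenvalues are the zeros of the Hermite polynomial $H_{2n}$. The function $e^{-x^2/2}H_{2n}(x)$ is an even solution of $y''+(4n+1-x^2)y=0$. Sturm comparison on the range $x=o(\sqrt n)$ gives, uniformly for $i\le r$,

$$\sqrt{\omega_i}=\frac{\pi(i-1/2)}{2n}(1+o(1))+O_P\big(\sqrt{(\log n)/n}\big).$$

Since $r(\log n)/n\to0$, the triangle inequality in $\mathbb R^r$ gives (14).

Suppose that $0<\rho<\infty$. By (10) and $\sum_{i\le r}\sigma_i=0$,

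$$\sum_{i\le r-p}\omega_i\le\sigma_1+\dots+\sigma_p\le\sum_{i\le r}\omega_i.\tag{15}$$

Together with (10) and (14), this verifies the hypotheses of Theorem 5, with $\omega_-=0$ and $z=\pi^2\rho^3/(12p)$.

Suppose that $\rho=\infty$. The left side of (15) tends to infinity, by (14) and monotonicity in $r$. Since $\sigma_1\le\|\hat D\|^2/\lambda$, we get $\lambda\to0$. Then $\|\lambda M-\hat D\hat D^T\|\to0$. The span of the first $p$ eigenvectors therefore approaches the column space of $\hat D$, and $\Gamma_G\to I$.

Suppose that $\rho=0$. By (10) and (14), $\sigma_1\le\sum_{i\le r}\omega_i\to0$. By (11), $\lambda\ge g(y)-o_P(1)$ for every $y>0$. For $\gamma=1$ we have $g(0+)=\infty$, so $\lambda\to\infty$. It follows that $\operatorname{tr}(P_G\hat W)\le\operatorname{tr}(\hat D\hat D^T)/\lambda\to0$. With $\Pi_\delta$ as before,

$$\|P_G\hat D\|\le\|\Pi_\delta\hat D\|+\|\hat D\|\sqrt{\operatorname{tr}(P_G\hat W)/\delta}=F([0,\delta])^{1/2}+o_P(1).\tag{16}$$

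Now let $\delta\to0$. □

Theorems 4 and 7 give the following.

**Corollary 2.** *Let $q=n$, $r/n^{1/2}\to\infty$ and $r/n^{2/3}\to0$. The minimum distance classifier after FST attains the best possible limiting rate $\mathcal R(1)$. Every classifier after GFST has limiting rate $1/m$.*

### 4.4. Nonspherical classes

The exact laws use the spherical covariance. For two classes, the separation between the transforms persists without it.

**Theorem 8.** *Let $m=2$ and $q=n$. Draw the centres independently from $\mathcal N(0,\Sigma_0/\ell)$ and the samples from $\mathcal N(\mu_i,\Sigma)$. Suppose that $\|\Sigma_0\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ stay bounded, and put $\Delta=m_1-m_2$. If $r/n^{1/2}\to\infty$ and $r/n^{2/3}\to0$, then*

$$\frac{\|P_F\Delta\|}{\|\Delta\|}\to1,\qquad\frac{\|P_G\Delta\|}{\|\Delta\|}\to0,\qquad\|P_G(\mu_1-\mu_2)\|\to0.$$

**Proof.** Now $\hat W=\Sigma^{1/2}GG^T\Sigma^{1/2}/n$. Its ordered eigenvalues $\omega_i$ are within constant factors of those of $GG^T/n$.

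The Gaussian vectors $\Delta$ and $\mu_1-\mu_2$ are independent of $\hat W$. Their covariances are at most a constant times $I/n$, and that of $\Delta$ is also at least a constant times $I/n$. For bounded $\phi\ge0$, the form $\Delta^T\phi(\hat W)\Delta$ is therefore within constant factors of $\operatorname{tr}\phi(\hat W)/n$, up to $o_P(1)$. The upper bound holds for $\mu_1-\mu_2$ too.

Apply the argument for $\rho=0$ above, with $\Delta$ in place of $\hat D$. It gives in turn $\sigma_1\to0$, $\lambda\to\infty$ and $\operatorname{tr}(P_G\hat W)\to0$. The inequality in (16), applied to $\Delta$ and to $\mu_1-\mu_2$, proves the two assertions about GFST.

For FST, we may assume that $\Delta$ is not in the span of the $r$ vectors. All their Fisher ratios are then positive, and the Lagrange condition gives

$$\hat W\varphi_k\in\operatorname{span}(\Delta,\varphi_1,\dots,\varphi_{k-1}).$$

By induction and a dimension count, the FST subspace is $\operatorname{span}(\hat W^{-1}\Delta,\dots,\hat W^{-r}\Delta)$. Hence

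$$\|(I-P_F)\Delta\|\le\|\Delta\|\max_i|Q(1/\omega_i)|$$

for every polynomial $Q$ of degree at most $r$ with $Q(0)=1$.

Put $k=\lfloor r/2\rfloor$. As in the standard analysis of conjugate gradients, take $Q(t)$ to be $\prod_{i\le k}(1-\omega_it)$ times the Chebyshev polynomial of degree $k$ for $[1/\omega_n,1/\omega_{k+1}]$, normalized at 0. The product vanishes at $1/\omega_1,\dots,1/\omega_k$ and lies in $[0,1]$ on that interval. Therefore

$$\max_i|Q(1/\omega_i)|\le2\exp\big(-2k\sqrt{\omega_{k+1}/\omega_n}\big).$$

By interlacing, the $(k+1)$th smallest singular value of $G$ is at least the least singular value of its first $n-k$ rows. The latter is at least $\sqrt n-\sqrt{n-k}-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=k/(4\sqrt n)$, which tends to infinity. With probability tending to one, $k\sqrt{\omega_{k+1}/\omega_n}$ then exceeds a constant times $k^2/n$, and $k^2/n\to\infty$. □

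## 5. Summary

On spherical Gaussian classes, a Foley–Sammon step preserves the Wishart law, with one dimension fewer and one degree of freedom more. This determines the law of the generalized Fisher criterion at FST for every sample size, and gives a product of beta variables for the determinant of the scatter left out.

In the high-dimensional regimes above, GFST spends its additional vectors on directions of very small within-class scatter, while FST goes on collecting between-class scatter. At the critical sample size, this can separate optimal classification from guessing.

Our results for GFST are asymptotic and keep the number of classes fixed. The advantage of FST is proved for more than $m-1$ vectors. It does not contradict the face experiments of Guo et al., which use at most $m-1$ vectors on real images.

## References

Bai, Z.D., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional Random Matrices, second ed. Springer.

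Benaych-Georges, F., Nadakuditi, R.R., 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math. 227, 494–521.

Bian, W., Tao, D., 2014. Asymptotic generalization bound of Fisher's linear discriminant analysis. IEEE Trans. Pattern Anal. Machine Intell. 36. arXiv:1208.3030.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, 317–366.

Dette, H., Imhof, L.A., 2007. Uniform approximation of eigenvalues in Laguerre and Hermite β-ensembles by roots of orthogonal polynomials. Trans. Amer. Math. Soc. 359, 4999–5018.

Dobriban, E., Wager, S., 2018. High-dimensional asymptotics of prediction: ridge regression and classification. Ann. Statist. 46, 247–279.

Ferrandi, G., Kravchenko, I.V., Hochstenbach, M.E., Oliveira, M.R., 2022. On the trace ratio method and Fisher's discriminant analysis for robust multigroup classification. arXiv:2211.08120.

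Fischmann, J., Bruzda, W., Khoruzhenko, B.A., Sommers, H.-J., Życzkowski, K., 2012. Induced Ginibre ensemble of random matrices and quantum operations. J. Phys. A 45, 075203.

Foley, D.H., Sammon, J.W., 1975. An optimal set of discriminant vectors. IEEE Trans. Comput. C-24, 281–289.

Forrester, P.J., Rains, E.M., 2005. Interpretations of some parameter dependent generalizations of classical matrix ensembles. Probab. Theory Related Fields 131, 1–61.

Guo, Y.-F., Li, S.-J., Yang, J.-Y., Shu, T.-T., Wu, L.-D., 2003. A generalized Foley–Sammon transform based on generalized Fisher discriminant criterion and its application to face recognition. Pattern Recognition Lett. 24, 147–158.

Liu, J., Cai, X., Niranjan, M., 2023. GO-LDA: generalised optimal linear discriminant analysis. arXiv:2305.14568.

Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley.

Ngo, T.T., Bellalij, M., Saad, Y., 2012. The trace ratio optimization problem. SIAM Rev. 54, 545–569.

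Okada, T., Tomita, S., 1985. An optimal orthonormal system for discriminant analysis. Pattern Recognition 18, 139–144.

Paquette, E., Trogdon, T., 2020. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. arXiv:2007.00640.

Raudys, Š., Young, D.M., 2004. Results in statistical discriminant analysis: a review of the former Soviet Union literature. J. Multivariate Anal. 89, 1–35.

Reed, I.S., Mallett, J.D., Brennan, L.E., 1974. Rapid convergence rate in adaptive arrays. IEEE Trans. Aerospace Electron. Systems AES-10, 853–863.

Schneider, R., Weil, W., 2008. Stochastic and Integral Geometry. Springer.

Silverstein, J.W., 1985. The smallest eigenvalue of a large dimensional Wishart matrix. Ann. Probab. 13, 1364–1368.
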